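# Solving Integer Programming Duals Exactly with Few Lagrangian Subproblems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two ideas are combined in this paper. The first is the constructive duality of Fisher and Shapiro [7], who bound an integer programming (IP) problem by a Lagrangian dual and maximize the dual exactly by a primal-dual ascent method. They prove that the method is finite. The second is the discrete Newton method, which solves one-parameter combinatorial problems in a number of steps that does not depend on the costs (Radzik [16]). We extend the second idea to many multipliers. When the dualized constraints are few and the constraint data are polynomially bounded, this determines the number of subproblems needed for the dual to within a logarithmic factor.

Consider the problem

$$\min\ cx\quad\text{s.t. } Ax=b,\quad x\in X\subseteq\{0,1,\dots,r\}^n, \tag{1.1}$$

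where $A$ is $m\times n$ with $1\le m\le n$, the data $A,b,c$ are integer, $r\ge1$, and $X$ is not empty. Put $\gamma(x)=Ax-b$, and let $\Delta\ge1$ be a given integer with $\|\gamma(x)\|_\infty\le\Delta$ on $X$. The Lagrangian and the dual problem are

$$L(u,x)=cx+u\gamma(x),\qquad L(u)=\min_{x\in X}L(u,x),\qquad \sup_{u\in\mathbb R^m}L(u). \tag{1.2}$$

A solution $x$ attaining $L(u)$ is *active* at $u$. The set $X$ is accessible only through *calls*: a call at a rational $u$ returns a solution active at $u$.

To solve the dual *exactly* means to report correctly that it is unbounded, or else to produce a vector $\bar u$, solutions $x^t$ active at $\bar u$, and weights satisfying

$$\lambda_t>0,\qquad \sum_t\lambda_t=1,\qquad \sum_t\lambda_t\gamma(x^t)=0. \tag{1.3}$$

These weights prove that $\bar u$ is optimal. They correspond to the stopping test of the primal-dual method [7; lemma 3.3].

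Write $\ell=\log_2(2nr\Delta)$. Our main result, theorem 3.1, is a deterministic algorithm that solves the dual exactly with

$$O\big(mn\log(2nr)+m^4\ell^3\big) \tag{1.4}$$

calls, whatever the costs, and with polynomial time spent outside the calls. The factor $m^4$ becomes $m^3$ if the maximizer is unique, or in expectation if the algorithm is randomized. We also show that $mn/80$ calls can be necessary when $n\ge4m$ and $r=\Delta=n$. For these parameters, the randomized algorithm is therefore optimal within a factor $O(\log n)$ whenever $n\ge m^2\log^2n$.

Polynomial solvability of the dual follows from the ellipsoid method (Grötschel, Lovász and Schrijver [10], Chandru and Trick [4]). Bertsimas and Orlin [3] obtained better bounds from a faster cutting plane method. Such methods use $O(m)$ calls per binary digit of accuracy, so their bounds grow with the length of $c$.

The preprocessing of Frank and Tardos [8] replaces $c$ by an equivalent vector with entries of $O(n^3+n^2m\ell)$ digits. This gives $O(mn^3+m^2n^2\ell)$ subproblems. It is the best cost-independent bound for general $m$ that we know to follow from published polynomial time methods. The exact oracle algorithm of Dadush, Végh and Zambelli [6] has a bound that depends on the right hand sides of the implicit constraints, which in (1.2) are the costs $cx$.

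For fixed $m$, parametric search gives strongly polynomial algorithms (Norton, Plotkin and Tardos [15], Agarwala and Fernández-Baca [1]). It simulates the subproblem algorithm, and in general its exponent grows with $m$. The result closest to ours is that of Dadush, Koh, Natura and Végh [5; theorem 3.6], who solve the related one-parameter problem of zero-one fractional programming in $O(n\log n)$ Newton iterations. The results of [1], [5] and [15] need no bound on $A$, whereas the second term of (1.4) depends on $\log\Delta$.

The obstacle to a Newton method in many dimensions is that the origin may lie very near the boundary of the optimal set of subgradients. We therefore take Newton steps for a different right hand side, chosen at the center of an outer approximation of that set. Occasionally we check whether these steps have led away from the true optimum. If they have, we obtain a cut that shrinks the approximation. Because the subgradients $\gamma(x)$ are integer, this can happen only $O(m\ell)$ times.

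Section 2 constructs the auxiliary duals and establishes their arithmetic properties. Section 3 develops the algorithm. Section 4 applies it to the group theoretic dual of [7] and to the traveling salesman dual, and section 5 lists what remains open. The appendices contain two supporting proofs and the lower bound.

## 2. Construction of Auxiliary Duals and Their Properties

Multipliers are row vectors and subgradients are column vectors. A norm without subscript is the maximum norm. Put

$$R=m\Delta,\qquad \Gamma=(2R)^m .$$

Let $Z_\Delta$ be the set of integer points of the cube $[-\Delta,\Delta]^m$. Every point of this cube has 1-norm at most $R$.

We first make the dual bounded. Let $C=(m+1)!\,R^m nr\|c\|$. Introduce $2m$ variables with columns $b\pm e_i$ and cost $2C+1$. Set these variables to zero in the old solutions, and adjoin their $2m$ unit vectors to $X$ as artificial solutions. The new Lagrangian is

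$$\min\{L(u),\ 2C+1-\|u\|\},$$

and one call evaluates it.

An exact solution of the new dual that uses no artificial solution in (1.3) is an exact solution of the old dual. Conversely, suppose the old dual is bounded. By Cramer's rule it has a maximizer $u^0$ with $\|u^0\|\le C$ and $|L(u^0)|\le C$. This point also maximizes the new Lagrangian, and no artificial solution is active there. The solutions in any system (1.3) are active at every maximizer, so none of them is artificial.

Thus an artificial solution appears in (1.3) exactly when the old dual is unbounded. From now on $X$, $L$ and $n$ refer to the enlarged problem. The number $n$ has at most tripled.

The set of subgradients of $L$ at $u$ is

$$\partial L(u)=\operatorname{conv}\{\gamma(x): x\text{ active at }u\}$$

(Grinold [9]; see also [7; theorem C.1]). For $p\in\mathbb R^m$ define the auxiliary Lagrangian

$$L_p(u)=L(u)-up .$$

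It belongs to the right hand side $b+p$ and is evaluated by the same call as $L$. A point $u$ maximizes $L_p$ if and only if $p\in\partial L(u)$.

**Lemma 2.1.** Let $S\subseteq Z_\Delta$ be non-empty.

(a) A point of $Z_\Delta$ outside the affine hull of $S$ is at Euclidean distance at least $1/\Gamma$ from it.

(b) If $0\notin\operatorname{conv}S$, then $\operatorname{conv}S$ is at Euclidean distance at least $1/\Gamma$ from $0$.

*Proof:* Let the affine hull have dimension $k<m$. The distance in (a) is the volume of a $(k+1)$-dimensional parallelepiped divided by the volume of its base. The first volume is at least 1, because its square is a positive integer. The second is at most $(2R)^k$.

For (b), the point of $\operatorname{conv}S$ nearest to $0$ lies in the relative interior of some face. It is then the nearest point of the affine hull of that face, and (a) applies. ∎

Degeneracy is removed by a small change of the right hand side.

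**Definition 2.1.** A rational pair $(q,\kappa)$, with $\|q\|_1\le1/(4\Gamma)$ and $\kappa\ge1$, is *admissible* if there is a point $u^*$ such that

$$\{\gamma:\|\gamma-q\|_1\le1/\kappa\}\subseteq\partial L(u^*). \tag{2.1}$$

**Lemma 2.2.** Each of the following can be found in polynomial time without calls:

(a) an admissible pair with $\log\kappa=O(m\ell)$, if $L$ has a unique maximizer;

(b) an admissible pair with $\log\kappa=O(m^2\ell)$, in every case;

(c) a random pair with $\log\kappa=O(m\ell)$ that is admissible with probability at least $1/2$.

The proof is in Appendix B. Fix an admissible pair and its unknown point $u^*$. The subgradient inequality and (2.1) give

$$L_q(u)\le L_q(u^*)-\|u-u^*\|/\kappa\quad\text{for all }u. \tag{2.2}$$

By (2.1) there are solutions $x^0,\dots,x^m$ active at $u^*$ whose subgradients are affinely independent. Define the *slack* of $x\in X$ by

$$s(x)=L(u^*,x)-L(u^*)=(c+u^*A)(x-x^0)\ge0 .$$

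If $x$ is active at $u$, then $L(u,x)\le L(u,x^0)$, and therefore

$$s(x)\le(u^*-u)\big(\gamma(x)-\gamma(x^0)\big)\le2R\|u-u^*\|. \tag{2.3}$$

For any $y$, the vector $u^*-y$ solves

$$(u^*-y)A(x^i-x^0)=-(c+yA)(x^i-x^0),\qquad i=1,\dots,m .$$

Let $D_0$ be the absolute value of the determinant of this system, so that $1\le D_0\le\Gamma$. By Cramer's rule, each coordinate of $u^*-y$ has the form

$$(c+yA)z/D_0,\qquad z\text{ integer},\quad \|z\|_1\le N_0:=mnr\Gamma. \tag{2.4}$$

Taking $y=0$ shows that $D_0u^*$ is integer and $\|u^*\|\le N_0\|c\|$. In particular, every positive slack is at least $1/\Gamma$.

The next lemma is a variant of a lemma of Goemans reported in [16]; see also [5; lemma 3.5].

**Lemma 2.3.** If $s_1,\dots,s_k$ are positive slacks with $s_{j+1}\le s_j/(2nr)$, then $k\le4n$.

*Proof:* Put $h=2nr$. The $h^k$ sums $\sum_j a_js_j$ with $a_j\in\{0,\dots,h-1\}$ are distinct, because $(h-1)\sum_{j>i}s_j<s_i$. Each sum equals $(c+u^*A)z$ for an integer $z$ with $\|z\|\le k(h-1)r$. Hence

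$$h^k\le(2khr)^n=(h^2k/n)^n .$$

This says $h^{k/n-2}\le k/n$. Since $h\ge2$, it follows that $k/n\le4$. ∎

We also need a short list of guesses for the distance from a point to $u^*$. It comes from the decomposition of Frank and Tardos [8].

**Lemma 2.4.** Given a rational $y$, one can compute in polynomial time, without calls, a set $\mathcal S$ of $O(n^3\ell)$ powers of two with the following property. If $t=\|u^*-y\|>0$, then $\mathcal S$ meets $[4t,8t]$.

*Proof:* For rational $\alpha\in\mathbb R^n$ and $0<\eta<1$, the algorithm of Lenstra, Lenstra and Lovász [14] finds in polynomial time an integer $h$ and an integer vector $a$ with

$$1\le h\le2^{n^2}\eta^{-n},\qquad \|h\alpha-a\|\le\eta .$$

Given $w\ne0$, apply it with $\alpha=w/\|w\|$ and $\eta=1/(2N_0)$. Put $\nu=\|w\|/h$ and $w'=w-\nu a$. Then $\|w'\|\le\nu/(2N_0)$. Moreover $w'_j=0$ whenever $\alpha_j\in\{0,\pm1\}$, so $w'$ has smaller support than $w$.

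Let $z$ be integer with $\|z\|_1\le N_0$. If $az=0$, then $wz=w'z$. Otherwise $\nu/2\le|wz|\le N_0\|w\|$.

Start with $w=c+yA$ and repeat until $w=0$. We obtain at most $n$ intervals that contain every non-zero value of $|(c+yA)z|$. In each, the ratio of the endpoints is at most $2^{n^2}(2N_0)^{n+1}$. For each interval $[t_1,t_2]$, place in $\mathcal S$ all powers of two in $[4t_1/\Gamma,\,8t_2]$. The required property follows from (2.4), and the size bound follows from $\log N_0=O(m\ell)$. ∎

## 3. Solution of the Dual Problem

The object of this section is the following theorem.

**Theorem 3.1.** Let $A,b,c,r,\Delta$ be given as in (1.1), let $X$ be accessible by calls, and put $\ell=\log_2(2nr\Delta)$.

(a) A deterministic algorithm solves the dual (1.2) exactly with $O(mn\log(2nr)+m^4\ell^3)$ calls.

(b) If $L$ has a unique maximizer, a deterministic algorithm does so with $O(mn\log(2nr)+m^3\ell^3)$ calls.

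(c) Without any uniqueness assumption, a randomized algorithm that is always correct achieves the bound of (b) in expectation.

Apart from the calls, the running time is polynomial in the length of the data, in expectation in case (c).

We build the algorithm from three procedures: an approximate search, a procedure that locates $u^*$ accurately, and a Newton phase. The following constants are used throughout:

$$\Lambda=6m^2,\qquad Q=2000m^2,\qquad \Phi=32\Lambda^2Q^2nr,$$

$$H=12\Lambda Q\kappa R^2,\qquad G=16\Lambda\kappa H,\qquad \rho_0=\frac1{4R\Gamma^2}.$$

For a convex body $K\subset\mathbb R^m$, let $\mu(K)$ be the greatest volume of an ellipsoid in $K$. Let $B$ be the Euclidean unit ball. An ellipsoid $a+SB\subseteq K$ is *large* if its volume is at least $\frac{256}{257}\mu(K)$. Its *probes* are the $2m$ points $a\pm Se_i/4$.

For a full-dimensional rational polytope given by inequalities, an inscribed ellipsoid whose volume is at least any fixed fraction less than 1 of the maximum can be found in polynomial time [10], [13]. The next lemma is a form of the facts behind the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [17]. It is proved in Appendix A.

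**Lemma 3.1.** Let $a+SB$ be large in $K$.

(a) $K\subseteq a+6mSB$.

(b) If $K'\subseteq K$ is a convex body and some point of $a+\frac14SB$ is not interior to $K'$, then $\mu(K')\le\frac{257}{258}\mu(K)$.

The first procedure, SEARCH, is the method of [17].

**Lemma 3.2.** Given $p$, a parallelepiped $W$ and $0<\theta\le1/2$, SEARCH makes $O(m\log(1/\theta))$ calls in $W$. It returns a called point $z$ with

$$\max_Wf-f(z)\le\theta\big(\max_Wf-\min_Wf\big). \tag{3.1}$$

This holds for $f=L_p$. It also holds for $f(u)=\min_{x\in Y}L(u,x)-up$, where $Y$ is the set of solutions returned during the search.

*Proof:* Start with $K=W$. Call at the center $a$ of a large ellipsoid in $K$, and let $x$ be the answer. If $\gamma(x)=p$, then $a$ maximizes both functions, and we return it. Otherwise add the constraint $(u-a)(\gamma(x)-p)\ge0$ to $K$ and repeat.

By lemma 3.1, after $O(m\log(1/\theta))$ steps we have $\mu(K)<\theta^m\mu(W)$. Return the called point with the greatest value of $L_p$.

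Both choices of $f$ agree with $L_p$ at the called points and have the subgradients used there. Let $u_f$ maximize $f$ on $W$. Some point $u$ of $u_f+\theta(W-u_f)$ was cut off, say at the center $a$. Then $f(z)\ge f(a)\ge f(u)$, and concavity gives (3.1). ∎

The second procedure, LOCATE, finds $u^*-y$ with small relative error, however small or large this vector is.

**Lemma 3.3.** Given $y$, LOCATE makes $O(m\ell\log(2R\kappa))$ calls. It returns $v'$ and $\rho'$ such that $\|v'-u^*\|\le\rho'$ and

$$\rho'\le\rho_0\qquad\text{or}\qquad\rho'\le\|v'-y\|/G. \tag{3.2}$$

*Proof:* Put $t=\|u^*-y\|$. To *test* a radius $\sigma$, apply SEARCH to $L_q$ on $W=\{u:\|u-y\|\le\sigma\}$ with $\theta=1/(64GR\kappa)$. This takes $O(m\log(2R\kappa))$ calls. Since $L_q$ varies by at most $4R\sigma$ on $W$, the value at the result $z$ is within $\sigma/(16G\kappa)$ of $\max_WL_q$. By (2.2),

$$u^*\in W\quad\text{implies}\quad\|z-u^*\|\le\sigma/(16G). \tag{3.3}$$

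Say that the test succeeds if $\|z-y\|\le\sigma/2$. By (3.3) it succeeds whenever $\sigma\ge4t$.

Conversely, success implies $u^*\in W$. Otherwise we could move a distance $\sigma/2$ from $z$ toward $u^*$ and stay in $W$. By (2.2) and concavity this would raise $L_q$ by at least $\sigma/(2\kappa)$, which is impossible.

First test $\rho_0$, and return $(z,\rho_0)$ if the test succeeds. If it fails, then $\rho_0<4t$. Form the sorted list consisting of $\rho_0$ and the members of $\mathcal S$ from lemma 2.4 that exceed it. This list meets $[4t,8t]$, so its last member succeeds.

Bisection, with $O(\ell)$ tests, finds neighbors $\sigma^-<\sigma^+$ such that $\sigma^-$ fails and $\sigma^+$ succeeds. Since $\sigma^-<4t$, we have $\sigma^+\le8t$. Return the result $v'$ of the test of $\sigma^+$, with $\rho'=\sigma^+/(16G)$. Then

$$\|v'-y\|\ge t-\rho'\ge\sigma^+/16=G\rho' .$$

This proves (3.2). ∎

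We now describe the state of the algorithm. It consists of a point $\bar v$, a radius $\rho$ and a polytope $\Omega\subseteq[-\Delta,\Delta]^m$ satisfying

$$\|\bar v-u^*\|\le\rho,\qquad\gamma(x)\in\Omega\ \text{ whenever }s(x)\le H\rho. \tag{3.4}$$

In particular $\partial L(u^*)\subseteq\Omega$. Let $p+TB$ be a large ellipsoid in $\Omega$, and put

$$g=L_p,\qquad\|u\|_T=\|uT\| .$$

Then for all $u$,

$$|u(\gamma-p)|\le\Lambda\|u\|_T\ \ (\gamma\in\Omega),\qquad \|u\|_T\le R\|u\|,\qquad \|u\|\le\Lambda\kappa\|u\|_T. \tag{3.5}$$

The first inequality follows from lemma 3.1(a). The second holds because the points $p\pm Te_i$ lie in the cube. The third follows by applying the first to the points $q\pm e_i/\kappa$ of $\Omega$ and subtracting.

Consider the region

$$V=\{u:\|u-u^*\|_T\le6QR\rho\}.$$

By (2.3) and (3.5), a solution active at a point of $V$ has slack at most $H\rho$. Its subgradient therefore lies in $\Omega$, and so

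$$|g(u)-g(u')|\le\Lambda\|u-u'\|_T\qquad\text{for }u,u'\in V. \tag{3.6}$$

The constant in (3.6) depends only on $m$. This is what makes the third procedure inexpensive.

A *Newton phase* receives a point $v$ and a tolerance $\varepsilon>0$ such that

$$g(u^*)\le g(v)+\varepsilon,\qquad W:=\{u:\|u-v\|_T\le Q\varepsilon\}\subseteq V. \tag{3.7}$$

It keeps a set $Y$ of solutions, initially the answer to a call at $v$. This set defines

$$M(u)=\min_{x\in Y}L(u,x)-up\ \ge\ g(u),\qquad K=\{u\in W:M(u)\ge g(v)-\varepsilon\}.$$

STEP N1: Compute a large ellipsoid in $K$. If all its probes $y$ satisfy $\|y-v\|_T<40\varepsilon$, go to step N2. Otherwise call at a probe $y$ with $\|y-v\|_T\ge40\varepsilon$. If $g(y)\ge g(v)-\varepsilon$, the phase is *blocked*, and it returns $v$ and $y$. If not, add the answer to $Y$ and repeat step N1.

STEP N2: Find a basic optimal solution $\hat u$ of the linear program $\max M(u)$, as in the method of Kelley [12]. Call at $\hat u$ and put $\hat\varepsilon=M(\hat u)-g(\hat u)$. If $\hat\varepsilon\le\varepsilon/\Phi$, return $(v^+,\varepsilon^+)=(\hat u,\hat\varepsilon)$.

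STEP N3: Otherwise apply SEARCH to $g$ on $W$ with $\theta=1/(2\Lambda Q\Phi)$. Return its result as $v^+$, with $\varepsilon^+=\varepsilon/\Phi$.

**Lemma 3.4.** A Newton phase makes $O(m\log(2nr))$ calls. Suppose it is not blocked, and let $\delta$ be the greatest slack in $Y$ at the end of step N1. Then $v^+\in W$, $g(u^*)\le g(v^+)+\varepsilon^+$, and

$$\varepsilon^+\le\min\{\varepsilon/\Phi,\ 2\Lambda Q\delta\},\qquad \delta\le2\Lambda\big(Q\varepsilon+\|v-u^*\|_T\big). \tag{3.8}$$

*Proof:* By (3.6), $K$ always contains $\{u:\|u-v\|_T\le\varepsilon/\Lambda\}$, which is a copy of $W$ scaled by $1/(\Lambda Q)$. Each repetition of step N1 removes a probe from $K$. By lemma 3.1(b) there are $O(m\log(\Lambda Q))$ repetitions. Step N3 makes $O(m\log\Phi)$ calls. Since $m\le n$, the count follows.

Suppose step N2 is reached, and let $a+SB$ be the last ellipsoid. From the position of its probes, $\|a-v\|_T\le40\varepsilon$ and $\|Se_i\|_T\le160\varepsilon$. Lemma 3.1(a) then gives, for $u\in K$,

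$$\|u-v\|_T\le40\varepsilon+960m^{3/2}\varepsilon<Q\varepsilon .$$

Thus $M<g(v)-\varepsilon$ on the boundary of $W$, while $M(v)=g(v)$. By concavity, both $M$ and $g$ attain their global maxima, and do so only in $W$.

Take any direction $d$ with $\|d\|_T=1$, and let $x\in Y$ attain $M$ at $v+Q\varepsilon d$. Its affine function is at least $g(v)$ at $v$ and is less than $g(v)-\varepsilon$ at $v+Q\varepsilon d$. Hence $d(\gamma(x)-p)<-1/Q$. Now every $x$ satisfies

$$L(u,x)-up=g(u^*)+s(x)+(u-u^*)(\gamma(x)-p). \tag{3.9}$$

Choosing $d$ in the direction of $u-u^*$, we obtain

$$M(u)\le g(u^*)+\delta-\|u-u^*\|_T/Q\qquad\text{for all }u.$$

Since $M(\hat u)\ge M(u^*)\ge g(u^*)$, it follows that $\|\hat u-u^*\|_T\le Q\delta$. By (3.6),

$$\hat\varepsilon\le\delta+\Lambda Q\delta\le2\Lambda Q\delta .$$

Also $g(u^*)\le M(\hat u)=g(\hat u)+\hat\varepsilon$.

If step N3 is used, then $g$ varies by at most $2\Lambda Q\varepsilon$ on $W$. So $g(v^+)$ is within $\varepsilon/\Phi$ of the global maximum of $g$. In both cases $\varepsilon^+=\min\{\hat\varepsilon,\varepsilon/\Phi\}$, which gives the first part of (3.8).

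Finally, each $x\in Y$ is active at some $u\in W$, and both $\gamma(x)$ and $\gamma(x^0)$ lie in $\Omega$. The first inequalities of (2.3) and (3.5) give $s(x)\le2\Lambda\|u-u^*\|_T$. This gives the second part of (3.8). ∎

The main algorithm groups the phases so that a group costs about as much as one use of LOCATE. Put

$$\beta=\big\lceil\ell\log_2(2R\kappa)/\log_2(2nr)\big\rceil .$$

STEP 1: Set $\bar v=0$, $\rho=N_0\|c\|+1$ and $\Omega=[-\Delta,\Delta]^m$. Then (3.4) holds.

STEP 2: Compute $p$ and $T$ from $\Omega$. Starting with the point $\bar v$ and the tolerance $2R\rho$, run Newton phases, each on the output of the preceding one. Stop after $\beta$ phases, or earlier if a phase is blocked or returns a tolerance at most $\rho_0$.

STEP 3: If the last phase was blocked, the *candidates* are its two returned points, and $\varepsilon$ is its input tolerance. Otherwise the only candidate is its output $v^+$, and $\varepsilon=\max\{\varepsilon^+,\rho_0\}$. For each candidate $y$, apply LOCATE to obtain $(v',\rho')$, and put $d=v'-y$. If some $\rho'\le\rho_0$, stop and deliver the corresponding $v'$.

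STEP 4: If some candidate has $\|d\|_T\ge16\varepsilon$, select it and add to $\Omega$ the cut

$$d(\gamma-p)\le\|d\|_T/4. \tag{3.10}$$

Otherwise select any candidate. If the selected candidate has $\rho'<\rho$, replace $(\bar v,\rho)$ by its pair $(v',\rho')$. Return to step 2.

We call one pass through steps 2 to 4 a *round*.

**Lemma 3.5.** Every phase receives an input satisfying (3.7), every round preserves (3.4), and only $O(m\ell)$ rounds add a cut.

*Proof:* Assume (3.4) at the start of a round. Since $\|\gamma(x)-p\|_1\le2R$, we have $g(u^*)\le g(\bar v)+2R\rho$. Lemma 3.4 passes this type of inequality from each phase to the next.

The tolerances are at least halved in each phase. So every box $W$ lies within distance $4QR\rho$ of $\bar v$ in the norm $\|\cdot\|_T$. As $\|\bar v-u^*\|_T\le R\rho$, the box lies in $V$. This proves (3.7).

It follows that every candidate satisfies $g(u^*)\le g(y)+2\varepsilon$. Applying (3.9) at $u=y$ gives

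$$(u^*-y)(\gamma(x)-p)\le2\varepsilon+s(x)\qquad\text{for all }x\in X.$$

If step 4 is reached, then (3.2) and (3.5) give, for every candidate,

$$\rho'\le\|d\|_T/(16H). \tag{3.11}$$

Suppose a cut is made, and let $s(x)\le H\rho'$. Then

$$d(\gamma(x)-p)\le2\varepsilon+H\rho'+2R\rho'\le2\varepsilon+2H\rho'\le\|d\|_T/4 .$$

Hence (3.4) holds with the radius $\min\{\rho,\rho'\}$. If no cut is made, (3.4) is preserved because $\Omega$ is unchanged and $\rho$ does not increase.

One of the probes $p\pm Te_i/4$ satisfies (3.10) with equality. By lemma 3.1(b), each cut multiplies $\mu(\Omega)$ by at most $257/258$. Initially $\mu(\Omega)\le(2\Delta)^m$.

On the other hand, $\Omega$ always contains the simplex with the integer vertices $\gamma(x^0),\dots,\gamma(x^m)$, whose volume is at least $1/m!$. By lemma 3.1(a),

$$\mu(\Omega)\ge\frac1{m!\,(6m)^m}.$$

The number of cuts is therefore $O(m\log(2m\Delta))=O(m\ell)$. ∎

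Call a round *regular* if it neither stops the algorithm nor adds a cut.

**Lemma 3.6.** Every regular round consists of $\beta$ unblocked phases. The regular rounds together contain at most $8n$ phases.

*Proof:* In a regular round every candidate has $\|d\|_T<16\varepsilon$. By (3.11), $\rho_0<\rho'<\varepsilon/H$. Thus $\varepsilon>\rho_0$, and

$$\|y-u^*\|_T\le16\varepsilon+R\rho'\le17\varepsilon .$$

The two candidates of a blocked phase are at least $40\varepsilon$ apart, so no phase was blocked. Nor did step 2 stop at a small tolerance. This proves the first assertion.

After the round the radius is at most $\rho'$, and it never increases. All later rounds therefore begin with a tolerance at most $2R\rho'<\varepsilon$.

Number the phases of all regular rounds consecutively. Let phase $j$ have input $(v_j,\varepsilon_j)$ and greatest slack $\delta_j$. Its output tolerance is positive, so $\delta_j>0$ by (3.8). By (3.8) and the preceding paragraph,

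$$\varepsilon_{j+1}\le\min\{\varepsilon_j/\Phi,\ 2\Lambda Q\delta_j\}.$$

The candidate that ends the round of phase $j$ is within $2Q\varepsilon_j$ of $v_j$ and within $17\varepsilon_j$ of $u^*$, both in the norm of that round. So $\|v_j-u^*\|_T\le3Q\varepsilon_j$, and (3.8) gives $\delta_j\le8\Lambda Q\varepsilon_j$. Combining these inequalities,

$$\delta_{j+2}\le8\Lambda Q\varepsilon_{j+2}\le\frac{8\Lambda Q}{\Phi}\,\varepsilon_{j+1}\le\frac{16\Lambda^2Q^2}{\Phi}\,\delta_j=\frac{\delta_j}{2nr}.$$

Although $p$ and $T$ change between rounds, all the slacks refer to the same point $u^*$. Lemma 2.3 applies to $\delta_1,\delta_3,\delta_5,\dots$ and completes the proof. ∎

It remains to turn the delivered point into an exact solution.

**Lemma 3.7.** Given $v'$ with $\|v'-u^*\|\le\rho_0$, an exact solution of the dual can be found with $O(m^2\ell)$ calls.

*Proof:* The coordinates of $u^*$ have denominators at most $\Gamma$, and $\rho_0<1/(2\Gamma^2)$. So continued fractions recover $u^*$ from $v'$.

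Apply SEARCH to $L_q$ on $W=\{u:\|u-u^*\|\le\rho_0\}$ with $\theta=1/(8R\Gamma)$. Let $Y$ be the set of solutions returned. By (2.3) their slacks are below $1/\Gamma$, so all of them are active at $u^*$. The second function of lemma 3.2 is therefore

$$f(u)=L_q(u^*)+\min_{x\in Y}(u-u^*)(\gamma(x)-q).$$

It varies by at most $4R\rho_0$ on $W$, and $f(z)=L_q(z)\le L_q(u^*)$. By (3.1),

$$\max_Wf-L_q(u^*)\le\rho_0/(2\Gamma).$$

By the minimax theorem, the left side is $\rho_0$ times the 1-norm distance from $q$ to $\operatorname{conv}\gamma(Y)$. Since $\|q\|_1\le1/(4\Gamma)$, this polytope comes within $3/(4\Gamma)$ of the origin. By lemma 2.1(b) it contains the origin. Linear programming now gives the weights (1.3), with $\bar u=u^*$. ∎

*Proof of theorem 3.1:* By lemmas 3.3 and 3.4, a round makes $O(m\ell\log(2R\kappa))$ calls, which is also $O(\beta m\log(2nr))$. There are at most $8n/\beta$ regular rounds and $O(m\ell)$ other rounds. Including lemma 3.7, the total is

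$$O\big(mn\log(2nr)+m^2\ell^2\log(2R\kappa)\big). \tag{3.12}$$

We next check that the numbers stay short. The input tolerances and test radii lie between $\rho_0$ and a number of polynomial length. A cut in SEARCH keeps half of a large ellipsoid, so it divides $\mu$ by at most $2^{m+1}$. Together with (2.1) and (3.5), this gives a polynomial $P$ in the input length such that every body in which we inscribe an ellipsoid lies in $2^PB$ and contains a ball of radius $2^{-P}$.

Large ellipsoids can therefore be taken with all entries on one fixed dyadic grid of polynomial precision. It suffices to compute a slightly better ellipsoid, shrink it, and round. Every called point is then the origin, a center or probe of such an ellipsoid, or a basic solution from step N2. Every radius, tolerance and cut is formed from these points, the data and the test radii, with at most $\beta$ further divisions by $\Phi$. So all numbers have polynomial length, and the running time is polynomial.

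Parts (a) and (b) follow from (3.12) with the pairs of lemma 2.2(b) and 2.2(a), respectively.

For (c), draw a pair by lemma 2.2(c) and run the algorithm. Abandon the attempt if a step cannot be carried out, or if it exceeds the bounds on calls and time that hold for an admissible pair. Verify any output by checking (1.3) and making one call at $\bar u$. Repeat until an output passes. The expected number of attempts is at most two. ∎

## 4. Use of the Algorithm for Group Theoretic Duals

The dual in [7] has an infinite solution set and constraints on its multipliers. We show how to bring it into the form (1.1).

The IP problem there has $m$ inequality constraints and $n$ non-negative variables. With surplus variables it reads

$$\min\ \hat c\xi\quad\text{s.t. }\hat A\xi=\bar b,\quad \xi\ge0\text{ and integer},$$

with integer data. Here $\hat A=(\bar N,\bar B)$ and $\hat c=(\bar c_N,\bar c_B)$, where $\bar B$ is a basis. Put $D=|\det\bar B|$.

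The *group problem* minimizes a non-negative cost over the integer vectors $x\ge0$ for which $\bar B^{-1}(\bar b-\bar Nx)$ is integer. It is a shortest route problem on $D$ nodes, and a route without repeated nodes has $\sum_jx_j<D$. Let $\mathcal P$ be the set of vectors $(x,0)\in\mathbb Z^{n+m}$ given by group solutions with $\sum_jx_j<D$. As in [7], we assume that the group problem is feasible and that the LP relaxation has an optimal solution.

Substitute $u=\bar c_B+\pi\bar B$ in the dual problem (2.6) of [7]. With $\omega=\hat c+\pi\hat A$, it becomes

$$\max\Big\{-\pi\bar b+\min_{\xi\in\mathcal P}\omega\xi\ :\ \omega\ge0\Big\}. \tag{4.1}$$

**Corollary 4.1.** Under these assumptions, let the integer $a\ge1$ bound the absolute values of the entries of $\hat A$ and $\bar b$. Put $\ell'=m\log(2ma)+\log(n+m)$. By solving

$$O\big(m(n+m)\log((n+m)D)+m^4\ell'^3\big)$$

group problems, with polynomial additional time, one can either find that (4.1) is unbounded or find optimal solutions of (4.1) and of its LP dual. With randomization, $m^4$ becomes $m^3$ in expectation. These counts do not depend on $\hat c$.

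*Proof:* Problem (4.1) is feasible, because the LP relaxation has an optimal solution. Its LP dual is

$$\min\{\hat c\xi:\ \hat A\xi=\bar b,\ \ \xi\ge\bar\xi\text{ for some }\bar\xi\in\operatorname{conv}\mathcal P\}. \tag{4.2}$$

Suppose (4.2) is feasible. Fix an optimal $\bar\xi$, and take $\xi-\bar\xi$ to be a basic optimal solution of the remaining LP. Since $\|\bar b-\hat A\bar\xi\|\le aD$, Cramer's rule gives an optimal $\xi^*$ with every entry below

$$\Theta=D(m!\,a^m+1).$$

Let $X$ consist of the vectors obtained from members of $\mathcal P$ by replacing any subset of the coordinates by $\Theta$. Then $\operatorname{conv}X$ consists of the vectors $\xi$ with entries at most $\Theta$ that dominate a point of $\operatorname{conv}\mathcal P$. Hence the dual (1.2) for $X,\hat A,\bar b,\hat c$ has the same value as (4.1), whether finite or infinite.

A call requires one group problem, because

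$$\min_{\xi\in X}\omega\xi=\min_{\xi\in\mathcal P}\omega^+\xi+\Theta\sum_j\min\{\omega_j,0\},$$

where $\omega^+$ is the positive part of $\omega$.

At an optimal $\pi$ for (1.2), the point $\xi^*$ minimizes $\omega\xi$ on $\operatorname{conv}X$. Each of its coordinates can be increased within that set, so $\omega\ge0$. The two dual objectives then agree at $\pi$, and $\pi$ solves (4.1). The combination given by (1.3) solves (4.2).

Finally, write each member of $X$ as $\xi'+\Theta\xi''$, where $\xi'$ has entries in $\{0,\dots,D-1\}$ and $\xi''$ is a zero-one vector. Theorem 3.1 applies with $2(n+m)$ variables, $r=D$ and $\Delta=a(1+(n+m)\Theta)$. Since $D\le m!\,a^m$, we have $\ell=O(\ell')$. ∎

Every call evaluates the Lagrangian with the true costs and so gives a valid lower bound. Keeping the best value provides non-decreasing bounds for a branch and bound search, and the algorithm can be interrupted when a subproblem is fathomed.

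Theorem 3.1 also applies directly to the traveling salesman dual of Held and Karp [11]. For a simple graph with $m$ nodes and $n$ edges that contains a 1-tree, take $X$ to be the set of 1-trees, with $r=1$ and $\Delta=m$. For arbitrary integer edge lengths, the exact bound is obtained from an expected $O(mn\log m+m^3\log^3m)$ minimum 1-tree problems.

## 5. Conclusions

We have replaced finite convergence for the IP dual by a bound on the number of subproblems that is independent of the costs and nearly linear in the number of variables. The algorithm computes the dual value. Closing the duality gap is a separate matter, treated by Bell and Shapiro [2].

Three questions remain. The first is whether the term $m^3\ell^3$ can be reduced to about $m^2$, which would make the bound nearly optimal for all $m\le n/4$ when $r$ and $\Delta$ are polynomial in $n$. The second is whether the logarithm in the leading term is necessary. The third concerns the group problem itself. Our lower bound treats $X$ as unknown, so an algorithm that inspects the group network may do better.

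## Appendix A

### Inscribed Ellipsoids

*Proof of lemma 3.1:* Choose coordinates in which the large ellipsoid is $B$, and measure volume in units of the volume of $B$. Then $\mu:=\mu(K)\le257/256$.

(a) Let $z\in K$ have Euclidean length $t$. Then $K$ contains $(1-1/m)B+[0,z/m]$. This set contains an ellipsoid with one semiaxis $t/(2m)$ and $m-1$ semiaxes $1-1/m$. Its volume is at least $t/(2em)$, so $t<6m$.

(b) Let $a+SB$ now denote any ellipsoid in $K'$, with $S$ symmetric and positive definite. Let $s_1,\dots,s_m$ be the eigenvalues of $S$. By convexity $K$ contains $a/2+\frac12(I+S)B$. Hence

$$\mu^2\ge\det S\ \prod_i\frac{(1+s_i)^2}{4s_i}. \tag{A.1}$$

For a direction $y$, put

$$h=\tfrac12(\|Sy\|_2+\|y\|_2),\qquad k=\tfrac12(\|Sy\|_2-\|y\|_2),\qquad \zeta=\tfrac12a^{\mathsf T}y .$$

The support function of $K-a/2$ at $y$ is at least

$$\max\{\|y\|_2-\zeta,\ \|Sy\|_2+\zeta\}=h+|k+\zeta| .$$

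Since $h\ge|k|$,

$$(h+|k+\zeta|)^2\ge h^2-k^2+(|k|+|k+\zeta|)^2\ge\|y\|_2\|Sy\|_2+\zeta^2\ge y^{\mathsf T}\big(S+\tfrac14aa^{\mathsf T}\big)y .$$

Thus $K$ contains $a/2+(S+\frac14aa^{\mathsf T})^{1/2}B$, and

$$\mu^2\ge\det S\ \big(1+\tfrac14a^{\mathsf T}S^{-1}a\big). \tag{A.2}$$

If some eigenvalue lies outside $[1/2,2]$, the product in (A.1) is at least $9/8$. Otherwise $K'$ contains the ball of radius $1/2$ about $a$. Some point of $\frac14B$ is not interior to $K'$, so $\|a\|_2\ge1/4$. The last factor in (A.2) is then at least $129/128$. In both cases,

$$\det S\le\tfrac{128}{129}\mu^2\le\tfrac{257}{258}\mu .\qquad∎$$

## Appendix B

### Perturbation of the Right Hand Side

*Proof of lemma 2.2:* (a) If $u^*$ is the only maximizer of the polyhedral function $L$, then $0$ is interior to $\partial L(u^*)$. By lemma 2.1(a), each facet is at distance at least $1/\Gamma$ from $0$. Take $q=0$ and $\kappa=\Gamma$.

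For the other parts put $\eta=1/(8\Gamma)$. Because of the artificial solutions, $L_q$ has a maximizer whenever $\|q\|_1<1$.

(b) Take $q=(\eta,\eta^2,\dots,\eta^m)$, so that $\|q\|_1\le2\eta=1/(4\Gamma)$. Let $u^*$ maximize $L_q$.

A hyperplane spanned by points of $Z_\Delta$ has an integer equation $h\gamma=h_0$ with $0<\|h\|\le\Gamma$. If $h_0\ne0$, then $|hq-h_0|\ge3/4$. If $h_0=0$ and $h_i$ is the first non-zero entry of $h$, then

$$|hq|\ge\eta^i(1-2\eta\Gamma)\ge\eta^m/2 .$$

So the 1-norm distance from $q$ to every such hyperplane is at least $\eta^m/(2\Gamma)$.

The polytope $\partial L(u^*)$ contains $q$ and has its vertices in $Z_\Delta$. It is full-dimensional, since otherwise it would lie in one of these hyperplanes. Its facets do lie in such hyperplanes. Hence (2.1) holds with $\kappa=2\Gamma\eta^{-m}$.

(c) Let $U$ be the cube $\{\gamma:\|\gamma\|\le\eta/m\}$. The finitely many sets $\partial L(u)$ cover $U$. The full-dimensional ones have disjoint interiors, because $u$ is the only maximizer of $L_p$ when $p$ is interior to $\partial L(u)$.

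Let $F$ be a full-dimensional one that meets $U$. By lemma 2.1(b) it contains $0$, so $(\eta/R)F\subseteq F\cap U$. By lemma 2.1(a), $F$ contains a Euclidean ball of radius $1/((m+1)\Gamma)$, centered at the centroid of a simplex of its vertices. Hence $F\cap U$ contains a ball of radius

$$\tau=\frac{\eta}{R(m+1)\Gamma}.$$

Contract $F\cap U$ toward the center of this ball by the factor $1-1/(2m)$. At least half of the volume remains. Every remaining point is the center of a ball of radius $\tau/(2m)$ contained in $F$.

Summing over $F$, a uniform point of $U$ is the center of such a ball with probability at least $1/2$. Write the point as $(\eta/m)\xi$ with $\xi\in[-1,1]^m$. Truncate $\xi$ to $O(m\ell)$ binary digits, so that the point moves by at most $\tau/(4m)$. Only those digits need be sampled. Take the result as $q$, with $\kappa=4m/\tau$. ∎

## Appendix C

### A Lower Bound on the Number of Calls

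**Theorem C.1.** Let $n\ge4m$. There are integer data $A,b,c$ and a family of sets $X$, with $r=\Delta=n$, for which the following holds. Every $L$ in the family has a unique maximizer. Any algorithm that learns about $X$ only by calls, and finds the maximizer with probability at least $2/3$ for every member of the family, makes more than $mn/80$ calls in expectation for some member.

*Proof:* Put $J=\lfloor n/2\rfloor-m\ge n/8$ and $\theta=1/(10J)$. Choose $mJ$ independent uniform digits $\sigma_{ik}\in\{0,1\}$, for $i\le m$ and $k\le J$. Define

$$a_{ik}=\sum_{j\le k}\sigma_{ij}\theta^j,\qquad t_k=J+1-k,\qquad h_k=2J\theta^{k+1}\ \ (k<J),\qquad h_J=0,$$

$$\varphi_{ik}(u)=t_k|u_i-a_{ik}|-h_k,\qquad L(u)=-\max_{i,k}\varphi_{ik}(u).$$

The function $L$ is the minimum of the affine functions $h_k\pm t_k(u_i-a_{ik})$. To realize it as a Lagrangian, take $A=(I,-I,0)$ and $b=0$. Give $2J$ of the zero columns the costs $\pm\theta,\dots,\pm\theta^J$, and give all other columns cost zero.

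Each affine function is then $L(u,x)$ for an integer $x$ with entries between $0$ and $2J\le n$. This $x$ depends only on $i$, $k$, the sign, and $\sigma_{i1},\dots,\sigma_{ik}$. Also $\|\gamma(x)\|\le n$. Multiplying $c$ by $\theta^{-J}$ makes it integer and only rescales $u$ and $L$.

Since $|a_{iJ}-a_{ik}|\le2\theta^{k+1}$, all the $\varphi_{ik}$ are non-positive at the point $(a_{1J},\dots,a_{mJ})$. Since $\varphi_{iJ}(u)=|u_i-a_{iJ}|$, this point is the only maximizer. It determines all the digits.

Let a call return the affine function for the lexicographically first pair $(i,k)$ attaining the maximum, with a fixed rule for ties of sign. We show that the answer can be determined by uncovering at most two new digits on average.

Fix $u$. Suppose that exactly the first $k<J$ digits of row $i$ have been uncovered. The two possible values of $a_{i,k+1}$ are $\theta^{k+1}$ apart. Call a value of the next digit *far* if it gives the greater distance $d$ from $u_i$. Then

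$$d\ge\theta^{k+1}/2=5J\theta^{k+2}.$$

With a far digit, $\varphi_{i,k+1}(u)=t_{k+1}d-h_{k+1}$. For every choice of the covered digits and every $j>k+1$,

$$\varphi_{ij}(u)\le(t_{k+1}-1)(d+2\theta^{k+2})<t_{k+1}d-h_{k+1}.$$

Let $P_i$ be the greatest value of $\max_j\varphi_{ij}(u)$ that is consistent with the uncovered digits. We have shown that $P_i$ is attained either by a function that is already determined, or by $\varphi_{i,k+1}$ with a far digit.

To answer a call, take the first row $i$ with the greatest $P_i$. If a determined function of this row attains $P_i$, the answer is determined. Otherwise uncover the next digit of the row. With probability at least $1/2$ it is far, and the answer is then determined. If it is not far, update $P_i$ and repeat.

Given any history, this uncovers at most two digits in expectation. The covered digits remain independent and uniform.

Suppose an algorithm makes at most $mJ/10$ calls in expectation. It then uncovers at most $mJ/5$ digits in expectation. With probability at least $4/5$ some digit remains covered, and in that event the output is wrong with conditional probability at least $1/2$. The error probability is thus at least $2/5>1/3$. Since $mJ/10\ge mn/80$, the theorem follows. ∎
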